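\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\G}{\mathcal{G}}
\newcommand{\V}{\mathcal{V}}

\title{A Short Proof of the Approximate Stability of\\ Rank-Leximin for Two Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose two agents divide indivisible goods by reporting additive, strictly positive values that sum to $T$. Menon and Larson proved that the rank-leximin algorithm, with consistent tie-breaking, returns a pairwise maximin share and Pareto optimal allocation, and that a reporting error of $L_1$ size $\alpha\le T/3$ changes the erring agent's utility by a factor of at most $2+12\alpha/T$. Their proof bounds gains and losses in two separate case analyses. We give a short, self-contained proof in which one lemma bounds both, since the loss bound follows by exchanging the true and the mistaken report. Under the same assumptions, the argument yields the better factor $2+9\alpha/(2T-3\alpha)$ for every $\alpha<2T/3$.
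\end{abstract}

\section{Introduction}

A fair division algorithm that asks for numerical values will sometimes receive numbers that are slightly wrong. Menon and Larson~\cite{ML20} asked how much such an error can affect the agent who makes it. They work with two agents whose valuations are additive, strictly positive, and of total value $T$. For maximum Nash welfare and several other standard rules, they show that an error of constant size can change an agent's utility by a factor of $T-1$. Their main positive result concerns \emph{rank-leximin}, which compares bundles by their positions in the agents' preference orders and breaks ties consistently. This algorithm returns a pairwise maximin share (PMMS) and Pareto optimal (PO) allocation, and it is $(2+\frac{12\alpha}{T})$-approximately-stable for errors of size $\alpha\le\frac T3$ \cite[Theorems 3 and 5]{ML20}.

Table~\ref{tab:ex} shows why a factor of $2$ should be expected. With the true values, rank-leximin gives agent~1 the goods $g_1$ and $g_2$, worth $99$ to her. If she misplaces a single point, she receives only $g_1$, worth $50$. (Section~\ref{sec:tight} has the calculation.)

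\begin{table}[ht]
\centering
\begin{tabular}{c|cc|c}
 & Agent 1 (true) & Agent 1 (mistaken) & Agent 2\\ \hline
$g_1$ & 50 & 51 & 49\\
$g_2$ & 49 & 49 & 2\\
$g_3$ & 2 & 1 & 50
\end{tabular}
\caption{A small error that costs agent 1 almost half of her utility.}\label{tab:ex}
\end{table}

The proof in \cite{ML20} that small errors do little more damage than this is long. It rests on six auxiliary claims, and then bounds the gain from an error in four cases and the loss in six more, counting subcases.

Our starting point is that the algorithm cannot tell which of two reports is the true one. A loss in passing from $v$ to $v'$ is a gain in passing from $v'$ to $v$, except that it is measured by the other valuation. Changing the valuation costs an additive error of order $\alpha$, which is harmless if the agent's bundle is worth a constant fraction of $T$. A single statement (Lemma~\ref{lem:key}) supplies both the gain bound and this constant fraction:
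\begin{quote}
\emph{If some other report would win the agent a good that she does not already hold, then her present bundle is worth at least half of the new bundle and at least $T/3$, according to her present report.}
\end{quote}
Applying it once in each direction proves stability, with the factor $2+\frac{9\alpha}{2T-3\alpha}$ for all $\alpha<\frac{2T}{3}$. The only other ingredient is that the maximin share for two parts is the lower median of the bundle values (Lemma~\ref{lem:median}). This also gives the fairness guarantee, and the characterization of PMMS allocations in \cite{ML20}. The proofs invoke no outside results.

\section{Preliminaries}

Let $\G$ be a set of $m\ge 2$ goods, and write $X^c=\G\setminus X$ for a bundle $X\subseteq\G$. Fix $T>0$, and let $\V$ be the set of additive valuations $v$ with $v(\G)=T$ and $v(g)>0$ for every good $g$. As in \cite{ML20}, all true and reported valuations lie in $\V$. It makes no difference below whether the values are integers or reals. For $Q\subseteq\G$, let
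\[
\mu_v(Q)=\max_{X\subseteq Q}\ \min\{v(X),\,v(Q\setminus X)\}.
\]

\begin{definition}[PMMS and PO]
An allocation is an ordered partition $(A_1,\dots,A_n)$ of $\G$. It is PMMS if $v_i(A_i)\ge\mu_{v_i}(A_i\cup A_j)$ for all agents $i,j$. It is PO if no allocation is weakly better for every agent and strictly better for some agent.
\end{definition}

For two agents, PMMS just says that $v_i(A_i)\ge\mu_{v_i}(\G)$ for $i=1,2$.

\begin{definition}[rank]
For $X\subseteq Q\subseteq\G$, let $r_v^Q(X)=|\{P\subseteq Q: v(P)\le v(X)\}|$. We abbreviate $r_v^{\G}$ to $r_v$.
\end{definition}

Ranks order bundles exactly as values do: $r_v(X)\le r_v(Y)$ if and only if $v(X)\le v(Y)$. In particular, adding goods to a bundle strictly raises its rank.

\begin{definition}[rank-leximin]
The score of an allocation $(A_1,A_2)$ is the pair of ranks $r_{v_1}(A_1)$, $r_{v_2}(A_2)$, with the smaller written first. Rank-leximin returns an allocation whose score is lexicographically largest, breaking ties by a fixed order on allocations.
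\end{definition}

Raising either rank strictly raises the score, because neither entry of the score falls and their sum grows.

\subsection{Stability}

The following notions are from \cite{ML20}. Two valuations are \emph{equivalent} if they induce the same weak order on bundles. A valuation $v'$ is an \emph{$\alpha$-neighbour} of $v$ if the two induce the same weak order on single goods and $\|v-v'\|_1=\sum_{g}|v(g)-v'(g)|\le\alpha$.

\begin{definition}[approximate-stability]
An algorithm is $(\epsilon,\alpha)$-approximately-stable if the following holds for each agent and each fixed report of the other agent. Whenever she receives $A$ on reporting $v$ and $S$ on reporting $v'$,
\begin{itemize}
\item $v(S)=v(A)$ if $v'$ is equivalent to $v$, and
\item $v(A)/\epsilon\le v(S)\le\epsilon\, v(A)$ if $v'$ is an $\alpha$-neighbour of $v$.
\end{itemize}
\end{definition}

\subsection{A question about the assumptions}

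\textbf{Is fixed tie-breaking an extra hypothesis?} No. We need only two consequences of it, and the stability proof in \cite{ML20} uses both. First, the output is determined by the ranks. Second, if two distinct allocations tie at each of two profiles, the algorithm cannot return one at the first profile and the other at the second. Some such convention is unavoidable. With two goods and both agents preferring $g_1$, the two ways to hand out one good each are tied, and switching between them can change a utility from $T-1$ to $1$.

\section{Related work}

\textbf{The original proof.} The only earlier proof of the stability theorem that we know of is that of Menon and Larson~\cite{ML20}, and several of our steps come from it. Their bound of $2$ on the gain already holds for errors of any size. It is proved by transferring a good to the other agent and by using tie-breaking to exclude a single-good configuration, and Lemma~\ref{lem:key} reuses both ideas. They also prove the bound $T/3$ for an agent whose opponent holds at least two goods, and that an error moves the value of a bundle by at most $\alpha/2$. One subcase of their loss bound ends in essentially our final calculation. What we add is the hypothesis $B\not\subseteq A$ in Lemma~\ref{lem:key}, under which the bounds $2$ and $T/3$ come out of one argument, and the exchange of reports, which removes the case analysis for losses altogether.

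\medskip\noindent
\textbf{Ranks and shares.} Herreiner and Puppe~\cite{HP02} studied allocations that maximize the rank of the worst-off agent. For two agents with strict preferences over bundles, the rank condition for fairness and the fairness and efficiency of rank-leximin go back to Ramaekers~\cite{Ram13}, as explained in \cite{ML20}. The maximin share is due to Budish~\cite{Bud11}. PMMS is due to Caragiannis et al.~\cite{Car16}, as is the fact that it implies envy-freeness up to any good, which we rederive inside Lemma~\ref{lem:key}. In the language of Babichenko et al.~\cite{BFHN23}, Lemma~\ref{lem:median} says that for two additive agents the maximin share is the $\frac12$-quantile share. Its conclusions are proved by other counting arguments in \cite{ML20}, and we claim no novelty for them.

\medskip\noindent
\textbf{Other work on inaccurate values.} Dang et al.~\cite{Dan26} bound the envy that results from noisy reports. Konev et al.~\cite{KPKP26} count the goods that must be moved to restore envy-freeness up to one good after a value changes. Both measure something different from the change in utility studied here.

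\section{Approximate-Stability of Rank-Leximin}

We first translate PMMS into a condition on ranks, then deduce fairness and efficiency, and finally prove stability.

\subsection{A rank condition for PMMS allocations}

\begin{lemma}\label{lem:median}
Let $v\in\V$, let $Q\subseteq\G$ be nonempty, and put $h=2^{|Q|-1}$. For every $X\subseteq Q$,
\[
r_v^Q(X)\ge h\iff v(X)\ge\mu_v(Q),
\qquad\text{and}\qquad
r_v^Q(X)>h\implies v(X)\ge v(Q)/2.
\]
\end{lemma}

\begin{proof}
List the values of the subsets of $Q$, with multiplicity, as $x_1\le\dots\le x_{2h}$. Then $r_v^Q(X)\ge k$ if and only if $v(X)\ge x_k$. Taking complements in $Q$ reverses the list, so $x_k+x_{2h+1-k}=v(Q)$. Hence $\mu_v(Q)=\max_k\min\{x_k,x_{2h+1-k}\}=x_h$, and $x_{h+1}\ge v(Q)/2$.
\end{proof}

The characterization \cite[Theorem 2]{ML20} is an immediate consequence.

\begin{theorem}\label{thm:char}
For $n\ge2$ agents with valuations in $\V$, an allocation is PMMS if and only if $r_{v_i}^{A_i\cup A_j}(A_i)\ge 2^{|A_i\cup A_j|-1}$ for all $i,j$.
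\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:median} with $Q=A_i\cup A_j$. If this set is empty, both conditions hold for $i,j$.
\end{proof}

\subsection{Rank-leximin is PMMS and PO for two agents}

From here on there are two agents, and $h=2^{m-1}$.

\begin{theorem}\label{thm:fair}
For any two reports in $\V$, rank-leximin gives each agent a bundle of rank at least $h$, and its output is PMMS and PO.
\end{theorem}

\begin{proof}
Consider cut-and-choose: agent 1 splits $\G$ into two parts, each worth at least $\mu_{v_1}(\G)$ to her, and agent 2 takes a part that she values at least $T/2\ge\mu_{v_2}(\G)$. By Lemma~\ref{lem:median}, both ranks in this allocation are at least $h$. Rank-leximin maximizes the smaller rank, so the same holds for its output, which is therefore PMMS by Lemma~\ref{lem:median}. The output is PO because a Pareto improvement would raise the score.
\end{proof}

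\subsection{Rank-leximin is approximately-stable}

The next lemma compares two reports that need not be close to each other. The idea is to cut each of $B$ and $A^c$ into two pieces, neither worth more than $A$.

\begin{lemma}\label{lem:key}
Fix an agent, and fix the other agent's report $w\in\V$. Suppose that rank-leximin gives her $A$ when she reports $u\in\V$ and $B$ when she reports $u'\in\V$. If $B\not\subseteq A$, then
\[
u(B)\le 2u(A)\qquad\text{and}\qquad u(A)\ge T/3.
\]
\end{lemma}

\begin{proof}
We may assume $u(A)<T/2$, as otherwise both bounds are clear. Then $r_u(A)=h$, by Lemma~\ref{lem:median} and Theorem~\ref{thm:fair}. We first show that
\begin{equation}\label{eq:proper}
u(X)\le u(A)\quad\text{whenever $X\subsetneq B$ or $X\subsetneq A^c$.}
\end{equation}
If $X\subsetneq B$, then $r_w(X^c)>r_w(B^c)\ge h$ by Theorem~\ref{thm:fair}. Under the reports $u,w$ no allocation has both ranks above $h$, since the output does not. So $r_u(X)\le h=r_u(A)$. If $X\subsetneq A^c$, then $u(X^c)>u(A)$, while PMMS gives $\min\{u(X),u(X^c)\}\le u(A)$. This proves \eqref{eq:proper}.

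Now choose $g\in B\cap A^c$, and suppose for a contradiction that $B=A^c=\{g\}$. Then $A$ has $h$ subsets, $B$ has $h-1$ proper supersets, and $u(B)=T-u(A)>u(A)$. Therefore
\[
r_{u'}(A)\ge h=r_u(A)\qquad\text{and}\qquad r_{u'}(B)\le h+1\le r_u(B).
\]
Let $s(X)$ and $s'(X)$ be the scores, under her reports $u$ and $u'$, of the allocation that gives her $X$. The other agent's ranks do not change, $A$ maximizes $s$, and $B$ maximizes $s'$, so
\[
s'(A)\ge s(A)\ge s(B)\ge s'(B)\ge s'(A).
\]
The two allocations thus tie under both reports, yet the tie is broken in opposite ways. This is impossible.

Hence $\{g\}$ is a proper subset of $B$ or of $A^c$. By \eqref{eq:proper}, each of $\{g\}$, $B\setminus\{g\}$ and $A^c\setminus\{g\}$ has $u$-value at most $u(A)$. It follows that $u(B)\le2u(A)$ and $T=u(A)+u(A^c)\le 3u(A)$.
\end{proof}

The stability theorem \cite[Theorem 5]{ML20} now follows, in a stronger form.

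\begin{theorem}\label{thm:stable}
Fix one of two agents, and fix the other's report in $\V$. Suppose that rank-leximin gives her $A$ when she reports $v\in\V$ and $S$ when she reports $v'\in\V$. If $\|v-v'\|_1\le\alpha<2T/3$, then
\[
v(S)\le 2v(A)\qquad\text{and}\qquad v(A)\le\Bigl(2+\frac{9\alpha}{2T-3\alpha}\Bigr)v(S).
\]
If $v'$ is equivalent to $v$, at any distance, then $S=A$. In particular, rank-leximin is $(2+\frac{12\alpha}{T},\alpha)$-approximately-stable for every $\alpha\in(0,T/3]$, and $12$ may be replaced by $9$.
\end{theorem}

\begin{proof}
The first inequality is trivial if $S\subseteq A$, and otherwise is Lemma~\ref{lem:key} with $(u,u')=(v,v')$.

The second is trivial if $A\subseteq S$. Otherwise, Lemma~\ref{lem:key} with $(u,u')=(v',v)$ gives $v'(A)\le2v'(S)$ and $v'(S)\ge T/3>\alpha/2$. The differences $v(g)-v'(g)$ sum to zero, so their positive and negative parts each total at most $\alpha/2$. Thus $|v(X)-v'(X)|\le\alpha/2$ for every bundle $X$, and
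\[
\frac{v(A)}{v(S)}\le\frac{2v'(S)+\alpha/2}{v'(S)-\alpha/2}
=2+\frac{3\alpha}{2v'(S)-\alpha}
\le 2+\frac{9\alpha}{2T-3\alpha}.
\]
Finally, equivalent valuations have the same ranks and hence give the same output, and $2T-3\alpha\ge T$ when $\alpha\le T/3$.
\end{proof}

\subsection{Can the bound be improved?}\label{sec:tight}

We close with two examples, which play no part in the proofs above. Both have three goods. If these have values $a>b>c$ with $a<T/2$, then the bundles of ranks $1,\dots,8$ have values
\[
0,\quad c,\quad b,\quad a,\quad b+c,\quad a+c,\quad a+b,\quad T.
\]
If $a>T/2$, the fourth and fifth entries change places. By Theorem~\ref{thm:fair}, the only candidates for the output are the allocations in which both ranks are at least $4$.

\medskip\noindent
\textbf{The constant $2$ is needed for rank-leximin.} Let $k\ge4$ be an integer and $T=2k+1$. Agent~2 reports $(k-1,2,k)$, and agent~1 has valuation $v=(k,k-1,2)$. The candidates give agent~1 either $\{g_1\}$, with score $(4,6)$, or $\{g_1,g_2\}$, with score $(4,7)$. Under the $2$-neighbour $v'=(k+1,k-1,1)$ the candidates are the same, but their scores are $(5,6)$ and $(4,7)$. Her utility therefore falls from $2k-1$ to $k$. The ratio tends to $2$ while $\alpha/T$ tends to $0$. Table~\ref{tab:ex} is the case $k=50$.

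\medskip\noindent
\textbf{The loss bound is sharp if errors may reorder the goods.} Take integers $1\le d<k/2$, and let $T=3k$. When both agents report $v'=(k+1,k,k-1)$, one of them receives $\{g_1\}$. Let her true valuation be $v=(k+1-2d,\,k+d,\,k-1+d)$, at distance $\alpha=4d$ from $v'$. If she reports $v$, the candidates give her $\{g_2\}$, with score $(4,6)$, or $\{g_2,g_3\}$, with score $(4,7)$. So the error costs her a factor of $\frac{2k+2d-1}{k-2d+1}$. As $k$ grows with $d/k$ fixed, this tends to
\[
\frac{2k+2d}{k-2d}=2+\frac{9\alpha}{2T-3\alpha}.
\]

\section{Discussion}

In the two-agent model of \cite{ML20}, the stability of rank-leximin reduces to Lemma~\ref{lem:key}, which says nothing about the distance between reports. The size of the error enters only at the end, when one valuation is exchanged for the other. Like the original proof, ours never uses the assumption that an error preserves the order of single goods. The second example above violates that assumption, so we have not determined the best dependence on $\alpha$ for order-preserving errors. Nor does the argument address stability for three or more agents, or for polynomial-time algorithms, two questions raised in \cite{ML20}.

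\begin{thebibliography}{BFHN23}

\bibitem[BFHN23]{BFHN23}
Y.~Babichenko, M.~Feldman, R.~Holzman, and V.~V. Narayan.
Fair division via quantile shares.
arXiv:2312.01874, 2023.

\bibitem[Bud11]{Bud11}
E.~Budish.
The combinatorial assignment problem: Approximate competitive equilibrium from equal incomes.
\emph{Journal of Political Economy} 119(6):1061--1103, 2011.

\bibitem[Car+16]{Car16}
I.~Caragiannis, D.~Kurokawa, H.~Moulin, A.~D. Procaccia, N.~Shah, and J.~Wang.
The unreasonable fairness of maximum Nash welfare.
In \emph{Proceedings of the ACM Conference on Economics and Computation}, 2016.

\bibitem[Dan+26]{Dan26}
T.~Dang, D.~Halpern, A.~Makur, A.~Psomas, J.~Singh, and P.~Verma.
Fair division under inaccurate preferences.
arXiv:2602.24169, 2026.

\bibitem[HP02]{HP02}
D.~Herreiner and C.~Puppe.
A simple procedure for finding equitable allocations of indivisible goods.
\emph{Social Choice and Welfare} 19:415--430, 2002.

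\bibitem[KPKP26]{KPKP26}
A.~Konev, T.~Ponitka, B.~de Keijzer, and M.~Polukarov.
The fragility of EF1 allocations.
arXiv:2612.18859, 2026.

\bibitem[ML20]{ML20}
V.~Menon and K.~Larson.
Algorithmic stability in fair allocation of indivisible goods among two agents.
arXiv:2007.15203, 2020.

\bibitem[Ram13]{Ram13}
E.~Ramaekers.
Fair allocation of indivisible goods: the two-agent case.
\emph{Social Choice and Welfare} 41(2), 2013.

\end{thebibliography}

\end{document}
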